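\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the Small-Support Theorem for\\ Data-Driven Games with Coherent Risk Measures}
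\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gangwani and Sinha proved that a finite game with $K$ payoff samples in $[0,1]$, evaluated by a coherent utility measure, has an approximate equilibrium with logarithmic supports and sparse adversarial witnesses. We give a short, self-contained proof of this theorem, with smaller constants. The original proof adds an adversary for every player, samples both players and adversaries, and imports a concentration inequality for empirical product distributions. We obtain the approximate equilibrium by sampling the players alone, and one conditional expectation takes the place of the imported inequality. For order-one mean-semideviation and mean-deviation, and for conditional value-at-risk at a fixed level, a weighted form of the argument removes $K$ from the support bound. We also derive their FIXP and PPAD membership theorems, under the original encoding assumptions, from explicit fixed-point maps.
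\end{abstract}

\section{Introduction}

When payoffs are known only through data, a risk-averse player may judge a strategy by its worst expected payoff over a set of reweightings of the data. \citet{GS26} study the resulting Coherent Utility Measure Games (CUMGs) and their Distributionally Robust Equilibria (DREs). Their main small-support theorem (Theorem~5 there) shows that, for payoffs in $[0,1]$, an approximate DRE exists in which every player mixes uniformly over a multiset of logarithmically many actions. Their quasi-polynomial time approximation scheme and their support-search algorithms rest on this theorem.

The obstacle to the classical sampling proof is that a robust payoff is nonlinear in the player's own strategy, so a best response may have to be mixed. \citet{GS26} restore linearity by passing to a game with $2m$ players, in which each of the $m$ original players faces an adversary. They sample all $2m$ strategies and control three error terms, using the inequality of \citet{BBP14} along with those of Hoeffding and McDiarmid.

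In this work, we preserve each player's own payoff, and the payoff of each pure deviation, \emph{separately in every data sample}. A robust payoff is obtained from these numbers by averaging and taking an infimum, and neither operation enlarges a uniform error. Mixed deviations therefore need no further argument. There are more numbers to preserve than before, but only the logarithm of their count matters. Our contributions are as follows, always for finitely many samples and payoffs in $[0,1]$.
\begin{enumerate}[noitemsep]
\item We prove the small-support theorem in full from one sampling lemma, whose short proof is included. The approximate equilibrium requires only Jensen's inequality and Hoeffding's lemma. The minimax theorem appears once, to supply the worst-case distributions named in the original statement.
\item We show that the support bound can be made independent of the number of samples for order-one mean-semideviation (MSD) and mean-deviation (MD), and for conditional value-at-risk (CVaR) at a fixed level.
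\item As an independent supplement, we reprove the two complexity theorems of \citet{GS26} under the same pseudogate and separation-oracle assumptions, without using the FIXP and PPAD theorems for concave games.
\end{enumerate}
Table~\ref{tab:organization} lists where each result appears. The sampling ideas that we use are classical and are credited in Section~\ref{sec:related}.

\begin{table}[t]
\centering
\caption{Guide to the results. GS denotes \citet{GS26}.}
\label{tab:organization}
\begin{tabular}{p{0.12\linewidth} p{0.78\linewidth}}
\toprule
\textbf{Section} & \textbf{Results}\\
\midrule
Section~\ref{sec:small} & The short proof (Lemma~\ref{lem:sampling} and Theorem~\ref{thm:main}); Theorem~5 of GS (Corollary~\ref{cor:GS}); bounds free of $K$ for MSD, MD, and CVaR (Proposition~\ref{prop:weighted}).\\
Section~\ref{sec:complexity} & Theorems~3 and~4 of GS (Theorems~\ref{thm:fixp} and~\ref{thm:ppad}).\\
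Appendix & Proofs for Section~\ref{sec:complexity}.\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

\paragraph{Data-driven games}
There are $m$ players. Player $i$ has a set $\bA_i$ of $n_i$ actions and a simplex $\bX_i$ of mixed strategies. Put $\bA=\prod_i\bA_i$ and $n=\sum_i n_i$. For $F:\bA\to\mathbb R$ and a mixed profile $\bx$, we write $F(\bx)=\sum_{\ba\in\bA}F(\ba)\prod_i x_i(a_i)$. The data are $K$ samples $\xi_1,\dots,\xi_K$, with payoffs $u_i(\ba\mid\xi_k)\in[0,1]$. A distribution is \emph{$\kappa$-uniform} if all its probabilities are multiples of $1/\kappa$, and a profile is $\kappa$-uniform if each of its strategies is. Throughout, $\kappa$ and $\tau$ are positive integers and logarithms are natural.

\paragraph{Robust payoffs and equilibrium}
Let $\Delta_K$ be the simplex of distributions on the samples and let $U\subseteq\Delta_K$ be a nonempty ambiguity set. Define
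\[
P_i(\bx,\bq)=\sum_{k=1}^K q_k\,u_i(\bx\mid\xi_k),
\qquad
\rho_i(\bx)=\inf_{\bq\in U}P_i(\bx,\bq).
\]
By the dual representation of coherent measures \citep{ADEH99,RS06}, a data-driven CUMG is a game of this form with $U$ compact and convex. A profile $\bx$ is an \emph{$\epsilon$-DRE} if $\rho_i(\by_i,\bx_{-i})\le\rho_i(\bx)+\epsilon$ for all $i$ and all $\by_i\in\bX_i$. A \emph{DRE} is a $0$-DRE.

\paragraph{Extended game}
The original statement refers to the game in which player $i$ maximizes $P_i(\bx,\bq_i)$ while an adversary chooses $\bq_i\in U$ to minimize it. A pair $(\bx^*,\bq^*)$ with $\bq^*\in U^m$ is an equilibrium of this extended game when
\begin{equation}\label{eq:saddle}
P_i(\by_i,\bx^*_{-i},\bq_i^*)\le P_i(\bx^*,\bq_i^*)\le P_i(\bx^*,\bq)
\qquad\text{for all } i,\ \by_i\in\bX_i,\ \bq\in U .
\end{equation}

\paragraph{Hoeffding's lemma}
A random variable $Y$ with values in $[0,1]$ satisfies $\E\, e^{s(Y-\E Y)}\le e^{s^2/8}$ for all real $s$ \citep{Hoe63}. Indeed, the logarithm of the left side has value and slope zero at $s=0$. Its second derivative is the variance of $Y$ under a tilted law, which is at most $1/4$.

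\section{Small-Support Approximate DRE}\label{sec:small}

We first show that sampling a profile preserves any given finite list of expected payoffs.

\begin{lemma}[Sampling a profile]\label{lem:sampling}
Let $F_1,\dots,F_N:\bA\to[0,1]$, let $\bx$ be a mixed profile, and let $\delta>0$. If $\kappa\ge\log(2N)/(2\delta^2)$, then some $\kappa$-uniform profile $\bar\bx$ satisfies $|F_j(\bar\bx)-F_j(\bx)|\le\delta$ for all $j$.
\end{lemma}

\begin{proof}
Draw independent pure profiles $\ba^1,\dots,\ba^\kappa$ from the product distribution $\bx$, and let $\bar\bx_i$ be the empirical distribution of $a_i^1,\dots,a_i^\kappa$. Conditional on $\bar\bx$, each player's draws are a known multiset in uniformly random order, and these orders are independent across players. Hence each $\ba^t$ has conditional law $\bar\bx_1\otimes\dots\otimes\bar\bx_m$, and every $F:\bA\to[0,1]$ satisfies
\begin{equation}\label{eq:conditional}
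F(\bar\bx)=\E\Big[\frac1\kappa\sum_{t=1}^\kappa F(\ba^t)\;\Big|\;\bar\bx\Big].
\end{equation}
Jensen's inequality, the independence of the $\ba^t$, and Hoeffding's lemma now give, for all real $\lambda$,
\begin{equation}\label{eq:mgf}
\E\, e^{\lambda(F(\bar\bx)-F(\bx))}
\le\prod_{t=1}^\kappa\E\, e^{(\lambda/\kappa)(F(\ba^t)-F(\bx))}
\le e^{\lambda^2/(8\kappa)}.
\end{equation}
Take $\lambda=4\kappa\delta$. The sum of the $2N$ terms $e^{\pm\lambda(F_j(\bar\bx)-F_j(\bx))}$ has expectation at most $2Ne^{2\kappa\delta^2}\le e^{4\kappa\delta^2}=e^{\lambda\delta}$. For some outcome the sum, and therefore each term, is at most $e^{\lambda\delta}$.
\end{proof}

The main theorem applies this lemma once for the actions and once for each witness.

\begin{theorem}[Small supports and sparse witnesses]\label{thm:main}
Let the payoffs lie in $[0,1]$, let $U\subseteq\Delta_K$ be nonempty, let $\bx^*$ be a DRE, and let $\delta>0$.
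\begin{enumerate}
\item If $\kappa\ge\log(2K(m+n))/(2\delta^2)$, there is a $\kappa$-uniform $2\delta$-DRE $\bar\bx$ such that, for all $i$, $\by_i\in\bX_i$, and $\bq\in\Delta_K$,
\begin{equation}\label{eq:actions}
|P_i(\bar\bx,\bq)-P_i(\bx^*,\bq)|\le\delta,
\qquad
|P_i(\by_i,\bar\bx_{-i},\bq)-P_i(\by_i,\bx^*_{-i},\bq)|\le\delta .
\end{equation}
\item If also $\tau\ge\log(2n_i)/(2\delta^2)$, then for every $\bq_i^*\in\Delta_K$ there is a $\tau$-uniform $\bar\bq_i\in\Delta_K$ such that, for all $\by_i\in\bX_i$,
\begin{equation}\label{eq:witness}
|P_i(\by_i,\bar\bx_{-i},\bar\bq_i)-P_i(\by_i,\bar\bx_{-i},\bq_i^*)|\le\delta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sampling} to $\bx^*$ and the $K(m+n)$ functions
\[
\ba\mapsto u_i(\ba\mid\xi_k),
\qquad
\ba\mapsto u_i(b,\ba_{-i}\mid\xi_k)
\qquad(i\le m,\ b\in\bA_i,\ k\le K).
\]
Averaging the resulting bounds over $k$ with weights $\bq$, and over $b$ with weights $\by_i$, gives \eqref{eq:actions}. Taking infima over $\bq\in U$ and using that $\bx^*$ is a DRE, we get
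\begin{equation}\label{eq:chain}
\rho_i(\by_i,\bar\bx_{-i})\le\rho_i(\by_i,\bx^*_{-i})+\delta\le\rho_i(\bx^*)+\delta\le\rho_i(\bar\bx)+2\delta .
\end{equation}
For part~2, apply the one-player case of Lemma~\ref{lem:sampling} to the distribution $\bq_i^*$ on $\{1,\dots,K\}$ and the $n_i$ functions $k\mapsto u_i(b,\bar\bx_{-i}\mid\xi_k)$, and then average over $b$.
\end{proof}

The theorem of Gangwani and Sinha is the case $\delta=\epsilon/6$.

\begin{corollary}[{\citealp[Theorem~5]{GS26}}]\label{cor:GS}
Let the payoffs lie in $[0,1]$, let $U\subseteq\Delta_K$ be nonempty, compact, and convex, and let $\bx^*$ be a DRE. Suppose that $0<\epsilon\le1$ and
\[
\min\Big\{\frac\kappa4,\tau\Big\}>\frac{18}{\epsilon^2}\log M,
\qquad\text{where } M=\frac{24}{\epsilon}(mK+2n).
\]
Then there are a $\kappa$-uniform $\epsilon$-DRE $\bar\bx$, an equilibrium $(\bx^*,\bq^*)$ of the extended game, and $\tau$-uniform vectors $\bar\bq_i\in\Delta_K$ for which \eqref{eq:actions} and \eqref{eq:witness} hold with $\delta=\epsilon/6$.
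\end{corollary}

\begin{proof}
We have $1/(2\delta^2)=18/\epsilon^2$, $2K(m+n)\le M^2$, and $2n_i\le M$, so both parts of Theorem~\ref{thm:main} apply. It remains to choose $\bq^*$. By the minimax theorem, maximum and minimum can be exchanged for a bilinear function on a product of compact convex sets. Thus some $\bq_i^*\in U$ has $\max_{\by_i}P_i(\by_i,\bx^*_{-i},\bq_i^*)=\max_{\by_i}\rho_i(\by_i,\bx^*_{-i})=\rho_i(\bx^*)$. Since $\rho_i(\bx^*)\le P_i(\bx^*,\bq)$ for all $\bq\in U$, we get $P_i(\bx^*,\bq_i^*)=\rho_i(\bx^*)$, and \eqref{eq:saddle} follows.
\end{proof}

\paragraph{Comparison with the original statement}
\citet{GS26} specify how $\bar\bq_i$ approximates $\bq_i^*$ within their proof, where three errors $D_i,D_i',E_i$ are each bounded by $\epsilon/3$. Corollary~\ref{cor:GS} contains all three bounds. The error $D_i'$ is the maximum over $U$ of the first difference in \eqref{eq:actions}, and $E_i$ is the maximum of the difference in \eqref{eq:witness}, so both are at most $\epsilon/6$. Adding \eqref{eq:witness} to the second bound in \eqref{eq:actions} gives
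\[
D_i=\max_{\by_i\in\bX_i}|P_i(\by_i,\bar\bx_{-i},\bar\bq_i)-P_i(\by_i,\bx^*_{-i},\bq_i^*)|\le\epsilon/3 .
\]
Consequently $P_i(\by_i,\bar\bx_{-i},\bar\bq_i)\le\rho_i(\bx^*)+\epsilon/3\le\rho_i(\bar\bx)+\epsilon/2$. This is the inequality behind their screening step, with $\epsilon/2$ in place of $2\epsilon/3$. As in their theorem, $\bar\bq_i$ may lie outside $U$. If only an $\epsilon$-DRE is wanted, the choice $\delta=\epsilon/2$ shows that $\kappa\ge2\epsilon^{-2}\log(2K(m+n))$ suffices. This threshold is at most $1/18$ of the original one.

\paragraph{Removing the dependence on $K$}
The proof of the small-support theorem is now complete. A change of weights improves it for the three standard measures, which we recall first.

\begin{example}\label{ex:measures}
Let $\bp\in\Delta_K$ be the nominal distribution, let $X\in\mathbb R^K$ be a vector of sample payoffs, and put $\mu=\langle\bp,X\rangle$. Fix $\gamma\in[0,1]$ and $\alpha\in(0,1)$. The following dual forms are standard \citep{RS06}. In each, $U=\{\bq(\bt):\bt\in T\}$.
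\begin{itemize}[noitemsep]
\item (MSD) The utility is $\mu-\gamma\sum_kp_k\max(0,\mu-X_k)$. Here $T=[0,1]^K$ and $q_k(\bt)=p_k(1+\gamma t_k-\gamma\langle\bp,\bt\rangle)$.
\item (MD) The utility is $\mu-\gamma_d\sum_kp_k|X_k-\mu|$ with $\gamma_d\in[0,1/2]$. The positive and negative parts of $X-\mu$ have equal means, so this is MSD with $\gamma=2\gamma_d$.
\item (CVaR) The utility is $(1-\gamma)\mu+\gamma\,\mathrm{CVaR}_\alpha[X]$, where $\mathrm{CVaR}_\alpha$ is the mean of the lowest $\alpha$ fraction of outcomes. Here $T=\{\bt\in[0,1]^K:\langle\bp,\bt\rangle=\alpha\}$ and $q_k(\bt)=p_k(1-\gamma+\gamma t_k/\alpha)$.
\end{itemize}
\end{example}

\begin{proposition}[Weighted support bound]\label{prop:weighted}
Let the payoffs lie in $[0,1]$, let $U\subseteq\Delta_K$ be nonempty, let $\bx^*$ be a DRE, and let $\epsilon>0$. Put $w_k=\sup_{\bq\in U}q_k$ and $W=\sum_kw_k\le K$. Then a $\kappa$-uniform $\epsilon$-DRE exists whenever $\kappa\ge2\epsilon^{-2}\log(2W(m+n))$. Moreover, $W\le2$ for MSD and MD, and $W\le1/\alpha$ for CVaR.
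\end{proposition}

\begin{proof}
Set $\delta=\epsilon/2$ and $\lambda=4\kappa\delta$, and sample $\bar\bx$ from $\bx^*$ as in Lemma~\ref{lem:sampling}. Index the functions in the proof of Theorem~\ref{thm:main} as $F_{j,k}$, where $j\le m+n$ and $k$ is the sample. Put $Y_{j,k}=F_{j,k}(\bar\bx)-F_{j,k}(\bx^*)$. By \eqref{eq:mgf}, the sum $S=\sum_{j,k}w_k(e^{\lambda Y_{j,k}}+e^{-\lambda Y_{j,k}})$ has expectation at most $2W(m+n)e^{2\kappa\delta^2}\le e^{\lambda\delta}$. Fix an outcome with $S\le e^{\lambda\delta}$. For every $j$ and every $\bq\in U$, convexity gives
\[
\exp\Big(\pm\lambda\sum_kq_kY_{j,k}\Big)\le\sum_kq_ke^{\pm\lambda Y_{j,k}}\le S\le e^{\lambda\delta}.
\]
Thus \eqref{eq:actions} holds for $\bq\in U$, which is all that \eqref{eq:chain} requires. Finally, Example~\ref{ex:measures} gives $w_k\le2p_k$ for MSD and MD, and $w_k\le p_k/\alpha$ for CVaR.
\end{proof}

\section{Complexity of DRE Computation}\label{sec:complexity}

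This section is not needed for the small-support theorem. We use the input model of \citet{GS26}. Payoff tables are explicit with entries in $[0,1]$, and all numbers, including $\epsilon$, are rationals written in binary. In Example~\ref{ex:measures}, every $p_k$ and the parameter $\gamma$ are positive. Any circuit assumed below is supplied with the game or can be constructed from it in polynomial time.

A \emph{supergradient pseudogate} for player $i$ \citep{FHHH23} is a circuit over $\{+,-,\times,\div,\max,\min\}$ with rational constants. It reads a profile $\bx$ and internal variables from a box, and returns a vector $\bg_i$ and new internal values in that box. Whenever the internal values are unchanged, $\bg_i$ must be a supergradient of $\rho_i(\cdot,\bx_{-i})$ at $\bx_i$.

\begin{theorem}[{\citealp[Theorem~3]{GS26}}]\label{thm:fixp}
In this input model, the following hold.
\begin{enumerate}[noitemsep]
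\item For any class of CUMGs with polynomial-size supergradient pseudogates, finding an exact DRE is in FIXP. It is FIXP-complete if the class includes all single-sample games with some number $m\ge3$ of players.
\item MSD, MD, and CVaR games have such pseudogates. For each of them the problem is in FIXP, and it is FIXP-complete with three or more players.
\end{enumerate}
\end{theorem}

For the approximate problem, let $\Pi(U)$ be the image of $U$ under deletion of the last coordinate.

\begin{theorem}[{\citealp[Theorem~4]{GS26}}]\label{thm:ppad}
In this input model, the following hold.
\begin{enumerate}[noitemsep]
\item Suppose that, for every game with $K\ge2$ in a class of CUMGs, $\Pi(U)$ has a polynomial-size strong separation circuit and contains a ball whose radius is known and has polynomial bit length. Then finding an $\epsilon$-DRE is in PPAD. It is PPAD-complete if the class includes all single-sample games.
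\item MSD, MD, and CVaR games satisfy these assumptions, so the problem is PPAD-complete for each of them.
\end{enumerate}
\end{theorem}

The original membership proofs invoke the theorems of \citet{FHHH23} and \citet{PVZ23} on general concave games. Appendix~\ref{app:proofs} gives one explicit map for each theorem. For FIXP, we use the map of \citet{Nash51} with a supergradient in place of the vector of action payoffs. For PPAD, we use a projection followed by a gradient step.

\section{Related Work}\label{sec:related}

The closest work is \citet{GS26}. The model, its extended game, and the results restated in Corollary~\ref{cor:GS} and Theorems~\ref{thm:fixp} and~\ref{thm:ppad} are theirs. They motivate sampling the adversaries by the difficulty of controlling regret from a sample of $\bx^*$ alone. Theorem~\ref{thm:main} shows that such a sample suffices once payoffs are tracked in each data sample.

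Sparse strategies were obtained by sampling for zero-sum games by \citet{Alt94} and \citet{LY94}, and for general games by \citet{LMM03}. The comparison \eqref{eq:chain} is the usual last step of such proofs. \citet{DFS16} use it for nonlinear payoffs under Lipschitz assumptions. \citet{BBP14,BBP17} made the support logarithmic in the number of players. Their tail bound $4\delta^{-1}e^{-\kappa\delta^2/2}$, which \citet{GS26} import, is proved by cyclically shifting the players' samples and combining Hoeffding's and Markov's inequalities.

We do not claim Lemma~\ref{lem:sampling} as a new fact of probability. The quantity $F(\bar\bx)$ is a multi-sample U-statistic, and \eqref{eq:conditional} is the classical representation of a U-statistic as a conditional expectation \citep[Chapter~5]{Ser80}. Bounding the exponential moments of U-statistics through Jensen's inequality is due to \citet[Section~5]{Hoe63}. Our contribution is to see that this lemma, applied sample by sample, yields the whole theorem.

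In the appendix, the clipped update of $t_k$ is the Heaviside pseudogate of \citet{FHHH23}. The map $\Phi$ is the fixed-point form of the normal map of a variational inequality \citep{Rob92}, applied to the extended game. The single-sample hardness reduction and the inequality descriptions of the ambiguity sets follow \citet{GS26}.

\section{Conclusion}

The small-support theorem for data-driven CUMGs follows from two observations. A product of empirical marginals is a conditional expectation of an ordinary empirical distribution, and a worst case over averages preserves uniform errors. The resulting proof lowers the support bound, and its weighted form removes the number of samples from that bound for MSD, MD, and CVaR at a fixed level. We have not determined whether the dependence on $\alpha$ in Proposition~\ref{prop:weighted} is optimal.

\begin{thebibliography}{99}

\bibitem[Alth\"ofer(1994)]{Alt94}
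I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199:339--355, 1994.

\bibitem[Artzner et~al.(1999)]{ADEH99}
P.~Artzner, F.~Delbaen, J.-M. Eber, and D.~Heath. Coherent measures of risk. \emph{Mathematical Finance}, 9(3):203--228, 1999.

\bibitem[Babichenko et~al.(2014)]{BBP14}
Y.~Babichenko, S.~Barman, and R.~Peretz. Simple approximate equilibria in large games. In \emph{ACM Conference on Economics and Computation}, 2014.

\bibitem[Babichenko et~al.(2017)]{BBP17}
Y.~Babichenko, S.~Barman, and R.~Peretz. Empirical distribution of equilibrium play and its testing application. \emph{Mathematics of Operations Research}, 42(1):15--29, 2017. arXiv:1310.7654.

\bibitem[Chen et~al.(2009)]{CDT09}
X.~Chen, X.~Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.

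\bibitem[Daskalakis et~al.(2009)]{DGP09}
C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1):195--259, 2009.

\bibitem[Deligkas et~al.(2016)]{DFS16}
A.~Deligkas, J.~Fearnley, and P.~Spirakis. Lipschitz continuity and approximate equilibria. In \emph{Symposium on Algorithmic Game Theory}, 2016. arXiv:1509.02023.

\bibitem[Etessami and Yannakakis(2010)]{EY10}
K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39(6):2531--2597, 2010.

\bibitem[Filos-Ratsikas et~al.(2023)]{FHHH23}
A.~Filos-Ratsikas, K.~A. Hansen, K.~H{\o}gh, and A.~Hollender. FIXP-membership via convex optimization: Games, cakes, and markets. \emph{SIAM Journal on Computing}, 2023. arXiv:2111.06878.

\bibitem[Gangwani and Sinha(2026)]{GS26}
B.~Gangwani and A.~Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302, 2026.

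\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Lipton and Young(1994)]{LY94}
R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{ACM Symposium on Theory of Computing}, 1994.

\bibitem[Lipton et~al.(2003)]{LMM03}
R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{ACM Conference on Electronic Commerce}, pages 36--41, 2003.

\bibitem[Nash(1951)]{Nash51}
J.~Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54(2):286--295, 1951.

\bibitem[Papadimitriou(1994)]{Pap94}
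C.~H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences}, 48(3):498--532, 1994.

\bibitem[Papadimitriou et~al.(2023)]{PVZ23}
C.~H. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, and M.~Zampetakis. The computational complexity of multi-player concave games and Kakutani fixed points. In \emph{ACM Conference on Economics and Computation}, 2023. arXiv:2207.07557.

\bibitem[Robinson(1992)]{Rob92}
S.~M. Robinson. Normal maps induced by linear transformations. \emph{Mathematics of Operations Research}, 17(3):691--714, 1992.

\bibitem[Ruszczy\'nski and Shapiro(2006)]{RS06}
A.~Ruszczy\'nski and A.~Shapiro. Optimization of convex risk functions. \emph{Mathematics of Operations Research}, 31(3):433--452, 2006.

\bibitem[Serfling(1980)]{Ser80}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

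\end{thebibliography}

\appendix

\section{Details and Proofs in Section~\ref*{sec:complexity}}\label{app:proofs}

When $K=1$, a CUMG is an ordinary finite game. The hardness claims therefore follow from the FIXP-hardness of exact Nash equilibrium with three or more players \citep{EY10} and the PPAD-hardness of $\epsilon$-Nash equilibrium with $\epsilon$ in the input \citep{DGP09,CDT09}. We prove the remaining claims. By Example~\ref{ex:measures}, MD needs no separate treatment.

\subsection{Proof of Theorem~\ref*{thm:fixp}}

\begin{proof}
\textbf{Part 1.} It suffices to give a polynomial-size algebraic circuit that maps a polytope into itself and whose fixed points all have a DRE as their $\bx$-coordinates. Take the product of the simplices $\bX_i$ and the boxes of the pseudogates. Update the internal variables by the pseudogates, and update the strategies by
\[
x_i(b)\mapsto\frac{x_i(b)+h_i(b)}{1+H_i},
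\qquad h_i(b)=\max\{0,\,g_i(b)-\langle\bg_i,\bx_i\rangle\},
\qquad H_i=\sum_bh_i(b).
\]
At a fixed point, $\bg_i$ is a supergradient and $h_i(b)=H_ix_i(b)$ for every $b$. Hence
\[
\sum_bh_i(b)^2=\sum_bh_i(b)\big(g_i(b)-\langle\bg_i,\bx_i\rangle\big)=H_i\sum_bx_i(b)\big(g_i(b)-\langle\bg_i,\bx_i\rangle\big)=0 .
\]
So $g_i(b)\le\langle\bg_i,\bx_i\rangle$ for all $b$, and $\rho_i(\by_i,\bx_{-i})-\rho_i(\bx)\le\langle\bg_i,\by_i-\bx_i\rangle\le0$ for all $\by_i\in\bX_i$.

\textbf{Part 2.} Put $X_k=u_i(\bx\mid\xi_k)\in[0,1]$ and use the notation of Example~\ref{ex:measures}. The gate has internal variables $\bt\in[0,1]^K$ and outputs $g_i(b)=\sum_kq_k(\bt)u_i(b,\bx_{-i}\mid\xi_k)$. If $\bt$ minimizes $\langle\bq(\bt),X\rangle$ over $T$, then $\rho_i(\by_i,\bx_{-i})\le\langle\bg_i,\by_i\rangle$ with equality at $\by_i=\bx_i$, so $\bg_i$ is a supergradient. To enforce this, use the update
\[
t_k\mapsto\min\{1,\max\{0,\,t_k+\theta-X_k\}\}
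\]
with a threshold $\theta$ chosen below. At a fixed point, $t_k=1$ if $X_k<\theta$ and $t_k=0$ if $X_k>\theta$. Thus $\bt$ minimizes $\ell(\bt)=\sum_kp_kt_k(X_k-\theta)$ over $[0,1]^K$.

For MSD, take $\theta=\mu$. Then $\langle\bq(\bt),X\rangle=\mu+\gamma\ell(\bt)$, so $\bt$ is a minimizer as required.

For CVaR, let $\theta\in[-1,2]$ be one more internal variable, updated to $\theta+\alpha-\langle\bp,\bt\rangle$ clipped to $[-1,2]$. A fixed point cannot have $\theta=-1$, since then $\bt=\mathbf 0$ and $\theta$ increases. It cannot have $\theta=2$, since then $\bt=\mathbf 1$ and $\theta$ decreases. Hence $\langle\bp,\bt\rangle=\alpha$, that is, $\bt\in T$. On $T$ we have $\langle\bq(\bt),X\rangle=(1-\gamma)\mu+\gamma\theta+(\gamma/\alpha)\ell(\bt)$, so $\bt$ is again a minimizer. Both circuits have polynomial size because the payoff tables are explicit.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:ppad}}

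We use two standard results.
\begin{enumerate}[noitemsep]
\item[(B)] Consider self-maps $\Phi$ of a cube that are computable in polynomial time at rational points and have a Lipschitz constant of polynomial bit length. Given a rational $\delta>0$, finding a rational $\bw$ with $\|\Phi(\bw)-\bw\|_\infty\le\delta$ is in PPAD \citep{Pap94,EY10}.
\item[(E)] Let $C$ be a closed convex subset of the unit cube that has a strong separation oracle and contains a ball of radius $r$. Given a rational convex quadratic and $\eta>0$, the ellipsoid method finds a rational point of $C$ whose value is within $\eta$ of the minimum over $C$. It runs in oracle time polynomial in the input size, $\log(1/r)$, and $\log(1/\eta)$. See \citet{GLS88}, and \citet[Theorem~3.13]{PVZ23} for the version with an exactly feasible output.
\end{enumerate}

\begin{proof}
\textbf{Part 1.} Let $Z=\prod_i\bX_i\times U^m\subseteq[0,1]^d$, where $d=n+mK$, and let $\pi$ be the Euclidean projection onto $Z$. For $\bz=(\bx,\bq_1,\dots,\bq_m)\in Z$, let $G(\bz)$ have entry $P_i(b,\bx_{-i},\bq_i)$ in the position of $x_i(b)$ and entry $-u_i(\bx\mid\xi_k)$ in the position of $q_{i,k}$. On $Z$, these entries and all their partial derivatives lie in $[-1,1]$. Since $\pi$ is nonexpansive,
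\[
\Phi(\bw)=\pi(\bw)+G(\pi(\bw))
\]
is a self-map of $[-1,2]^d$ with Euclidean Lipschitz constant at most $1+d$.

Suppose that $\|\Phi(\bw)-\bw\|_\infty\le\delta:=\epsilon/4$, and let $\bz=\pi(\bw)$. Every $\bz'\in Z$ satisfies $\langle\bw-\bz,\bz'-\bz\rangle\le0$, so $\langle G(\bz),\bz'-\bz\rangle\le\delta\|\bz'-\bz\|_1$. Obtain $\bz'$ from $\bz$ by replacing $\bx_i$ with any $\by_i\in\bX_i$ and replacing $\bq_i$ with a minimizer of $P_i(\bx,\cdot)$ over $U$. Then $\|\bz'-\bz\|_1\le4$, and
\[
\rho_i(\by_i,\bx_{-i})-\rho_i(\bx)\le P_i(\by_i,\bx_{-i},\bq_i)-\rho_i(\bx)=\langle G(\bz),\bz'-\bz\rangle\le\epsilon .
\]
Thus $\bx$ is an $\epsilon$-DRE. The projection $\pi$ acts block by block, and projection onto a simplex is computed exactly by sorting. So $\bx$ can be recovered from $\bw$ in polynomial time.

It remains to find $\bw$. If $K=1$, then $U$ is a point. Otherwise, apply (E) on $\Pi(U)$, with accuracy $\eta^2$, to the squared distance $\|\bq-\bv\|_2^2$ from a given rational $\bv\in\mathbb R^K$. The result is a point $\bq\in U$ within $\eta$ of the projection $\bv'$ of $\bv$ onto $U$, because $\|\bq-\bv'\|_2^2\le\|\bq-\bv\|_2^2-\|\bv'-\bv\|_2^2$. Hence, at any rational point, we can compute in polynomial time a point of the cube within $\delta/4$ of the value of $\Phi$.

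Take a grid with spacing of polynomial bit length whose cells have diameter at most $\delta/(4+4d)$. Interpolate the computed values at its vertices linearly on the standard Freudenthal triangulation. The interpolant is within $\delta/2$ of $\Phi$, and one evaluation needs only $d+1$ vertices, so it satisfies the assumptions of (B). Applying (B) to it with accuracy $\delta/2$ gives the required $\bw$.

\textbf{Part 2.} By Example~\ref{ex:measures}, the set $U$ consists of the $\bq\in\Delta_K$ satisfying
\[
\text{(MSD)}\quad \frac{q_k}{p_k}-\frac{q_l}{p_l}\le\gamma\ \ \text{for all }k\ne l,
\qquad\qquad
\text{(CVaR)}\quad 1-\gamma\le\frac{q_k}{p_k}\le1-\gamma+\frac\gamma\alpha\ \ \text{for all }k .
\]
For MSD, such a $\bq$ equals $\bq(\bt)$ with $\gamma t_k=q_k/p_k-\min_l q_l/p_l$. The other inclusions are immediate. For $K\ge2$, substituting $q_K=1-\sum_{k<K}q_k$ describes $\Pi(U)$ by $O(K^2)$ rational linear inequalities, and testing them gives a strong separation circuit. The point $\Pi(\bp)$ satisfies all of them strictly. Divide each slack by the $\ell_1$-norm of the corresponding coefficient vector and take the minimum. The result has polynomial bit length and is the radius of a ball about $\Pi(\bp)$ contained in $\Pi(U)$.
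\end{proof}

\end{document}
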